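# Collective Trapping in Adaptive Multilevel Splitting for Planar Self-Avoiding Walks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adaptive multilevel splitting grows long self-avoiding walks on $\mathbb Z^2$ by keeping $n$ walks and replacing those that hit themselves with copies of the others. We ask how long this can go on. The algorithm stops only when all the walks fail at the same step, which suggests a lifetime exponential in $n$. For the last particle version, with ties treated one at a time, we show that this is false: one walk can close a large loop around its own tip and then become the ancestor of the whole population. Let $c_t$ be the number of $t$-step self-avoiding walks, $\mu$ the connective constant, and $A_n=\max_{t\le n}c_t\mu^{-t}$. We prove that the expected lifetime is at most $\exp(C\log^2(nA_n))$. Under the standard hypothesis that $A_n$ grows polynomially, it lies between a power of $n$ and $n^{C\log n}$. Without any hypothesis, it is at most $\exp(Cn^{1/3}\log^2n)$. A bound on $c_t$ from a recent preprint lowers this to $\exp(n^{o(1)})$.

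**Keywords:** Extinction; Multilevel splitting; Particle systems; Self-avoiding walks.

**Mathematics Subject Classification:** 65C05; 65C35; 60K35; 82B41.

## 1. INTRODUCTION

Let $c_\ell$ be the number of self-avoiding walks with $\ell$ steps from the origin of $\mathbb Z^2$. The limit $\mu=\lim c_\ell^{1/\ell}$ exists, with $2\le\mu\le3$ and $c_\ell\ge\mu^\ell$ (see [20]). A simple random walk avoids itself for $\ell$ steps with probability $c_\ell4^{-\ell}$, so this is a rare event. We set

$$A_\ell=\max_{0\le t\le \ell}c_t\mu^{-t}.$$

Such walks have been grown step by step on computers since Rosenbluth and Rosenbluth [23]. At the end of the article that introduced adaptive multilevel splitting, Cérou and Guyader [10, Section 6.4] applied their method to this problem. They used the length of a walk as its score, and drew chains of 150 steps with 150,000 particles.

This example differs in one respect from the one-dimensional processes covered by their theorems: a walk can reach a position from which no progress is possible. With $n$ particles, the algorithm therefore stops at some random length $L_n$. How large is $L_n$?

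All the particles may step backwards at once, so $\mathbb E[L_n]\le4^n$. An exponential lower bound looks plausible too. As long as a fixed proportion of the particles have a free neighbor, the probability of stopping is exponentially small in $n$, and a particle that enters a small dead end is soon replaced.

This reasoning overlooks large dead ends. A walk that has enclosed its tip in a wide loop may be at no disadvantage for a long time, and meanwhile its copies may replace all the other particles. We make this rigorous for the version of the algorithm that replaces one particle per iteration. Our main result is

$$\mathbb E[L_n]\le\exp\big(C\log^2(nA_n)\big).$$

It is predicted that $A_n=n^{11/32+o(1)}$ [21]. If $A_n$ is bounded by any power of $n$, we obtain $\mathbb E[L_n]\le n^{C\log n}$. We also prove $\mathbb E[L_n]\le\exp(Cn^{1/3}\log^2n)$ from classical facts alone.

The difficulty is that the population must be controlled over times comparable to or larger than $n$, where mean field approximation does not apply. We use an alternative that holds at each scale: either one line of descent can be steered along a prescribed route at moderate cost, or its copies have a reasonable chance of invading the population. We build the loop at a scale of the first kind, and provoke the invasion inside it at a scale of the second kind.

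Section 2 specifies the algorithm. Section 3 gives a lower bound on $L_n$ and introduces our tools. Section 4 proves the main result, and Section 5 derives explicit bounds. Section 6 discusses earlier work and the limits of the method.

## 2. THE ALGORITHM

A walk is a nearest neighbor path in $\mathbb Z^2$ started at the origin. We write $|\gamma|$ for the number of steps of $\gamma$, $\gamma_t$ for the walk formed by its first $t$ steps, and $\gamma\eta$ for a concatenation. The last vertex of a walk is its *tip*. Let $\mathcal S$ be the set of self-avoiding walks. We call $\eta$ a *continuation* of $\gamma$ if $\gamma\eta\in\mathcal S$. Distances and diameters refer to the supremum norm. The letter $C$ denotes universal constants, which may change from line to line.

Let $n\ge2$. We keep $n-1$ particles at each iteration, which is the last particle version [14] of the algorithm of [10]. Since scores are integers, a rule for ties is needed, and we treat tied particles one at a time.

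- *Initialization:* run $n$ independent simple random walks, each stopped just before its first self-intersection. The score of a walk is its length.
- *Iteration:* let $\ell$ be the smallest score, and discard one walk of score $\ell$. Choose uniformly a walk of score larger than $\ell$ and copy its first $\ell+1$ steps. Continue the copy with fresh random steps, stopping it just before it hits itself.
- *Termination:* if all the scores are equal, no iteration is possible. Their common value is $L_n$.

Revealing the steps length by length gives a Markov chain $\xi_t=(\xi_t^1,\dots,\xi_t^n)$, $0\le t\le L_n$, whose coordinates are self-avoiding walks of length $t$. We call such an $n$-tuple a *population*. The transition from $\xi_{t-1}$ to $\xi_t$ has two parts.

- *Move:* each particle independently attempts one of the four steps. It dies in case of a *collision*, that is, if the step leads to a site that it has already visited. Let $K_t$ be the number of survivors. If $K_t=0$, then $L_n=t-1$.
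- *Resampling:* each survivor founds a *family*. The dead particles, one after the other, join a family chosen with probability proportional to its current size, and become copies of its founder. This is a Pólya urn.

The chain can be started at any time from any population, and its law is invariant under lattice rotations. Functions of $\xi_t$ are set to $0$ for $t>L_n$. Survivors are never removed, so a given particle performs a given admissible step with probability $1/4$. A particle of positive length can always die by stepping back.

## 3. SURVIVAL

We begin with a lower bound of a familiar type. Its proof introduces the two identities on which the rest of the article is based.

**Theorem 1.** *For all $n\ge2$ and $\ell\ge1$,*

$$\mathbb P(L_n<\ell)\le\frac{8\ell A_\ell^2}{n}.$$

The first lemma collects classical properties of Pólya urns. Recall that their successive draws are exchangeable.

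**Lemma 1.** *Consider $d$ draws from a Pólya urn in which family $i$ starts with $\alpha_i$ balls. Let $S=\sum\alpha_i$, and let $\nu_i-1$ be the number of draws of family $i$.*

*(i) If $\alpha_1=\dots=\alpha_j=1$, then $\mathbb E[\nu_1\cdots\nu_j]=\prod_{i=0}^{j-1}\frac{S+d+i}{S+i}$.*

*(ii) If $a\ne b$, the events "draw $l$ is of family $a$" and "draw $l'$ is of family $b$" are negatively correlated, for all $l,l'$.*

*(iii) The law of $(\nu_i)$ for $\alpha=(2,1,\dots,1)$ is its law for $\alpha=(1,\dots,1)$, biased by $\nu_1$.*

*Proof.* When the urn holds $S'$ balls, one draw multiplies the product in (i) by $(S'+j)/S'$ in conditional expectation. These factors telescope. In (ii), the intersection has probability $0$ if $l=l'$, and $\alpha_a\alpha_b/(S(S+1))$ otherwise. For (iii), the probability of $(\nu_i)$ is proportional to $\prod_i\binom{\alpha_i+\nu_i-2}{\nu_i-1}$. □

Fix $z>0$, a walk $\omega\in\mathcal S$, and a population at a time $s<|\omega|$ that contains $\omega_s$. We define a modified dynamics $\mathbb Q_\omega$ up to time $|\omega|$, and use the same symbol for its expectation. One particle equal to $\omega_s$, the *spine*, performs the steps of $\omega$. The other $n-1$ particles are *free* and move as usual. In each urn, the family of the spine starts with two balls, and a dead particle that joins it becomes a free copy of the spine. The spine is counted in $K_t$. Put

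$$V_t=\prod_{u=s+1}^t4z\,\frac{K_u+1}{n+1},\qquad \varepsilon=\frac2{n+1}.$$

We also use an auxiliary walker, the *ghost*. It starts from some $\gamma\in\mathcal S$ of length $t$ and reads a sequence of steps. It appends each admissible step to its path. If the step read at time $u$ is a collision, its path is replaced with $\omega_u$. For $t\le v\le|\omega|$, define

$$F_{t,v}(\gamma)=\sum z^{v-t}\varepsilon^{\text{number of collisions}},\qquad F_\omega(t,v)=F_{t,v}(\omega_t),$$

where the sum is over all $4^{v-t}$ sequences of steps. Splitting at the first collision gives

$$F_{t,v}(\gamma)\le c_{v-t}z^{v-t}+4z\varepsilon\sum_{u=t+1}^vc_{u-t-1}z^{u-t-1}F_\omega(u,v).\tag{1}$$

**Lemma 2.** *Let $n_t(\omega)$ be the number of particles equal to $\omega_t$ at time $t$. For $s\le v\le|\omega|$ and any symmetric function $f\ge0$,*

$$\mathbb E[n_v(\omega)f(\xi_v)]\ge n_s(\omega)\,z^{v-s}\,\mathbb Q_\omega[f(\xi_v)/V_v],\tag{2}$$

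$$\mathbb Q_\omega[V_v]=\frac1{n-1}\sum_{i\ \mathrm{free}}F_{s,v}(\xi_s^i).\tag{3}$$

*Proof.* The number $n_t(\omega)$ is the total size of the families founded by those particles equal to $\omega_{t-1}$ that take the next step of $\omega$. Each of them does so with probability $1/4$. Lemma 1(i) and (iii) then give

$$\mathbb E[n_t(\omega)f(\xi_t)\mid\xi_{t-1}]=n_{t-1}(\omega)\,\mathbb Q_\omega\Big[\frac n{4K_t}f(\xi_t)\Bigm|\xi_{t-1}\Big].$$

Iterating and using $n/K\ge(n+1)/(K+1)$ proves (2).

Under $\mathbb Q_\omega$, condition on the past and on the moves of step $t$. The family of a free survivor has mean size $(n+1)/(K_t+1)$, and a dead particle joins the spine with probability $2/(K_t+1)$. After multiplication by $V_t/V_{t-1}$, these two numbers become

$$4z\quad\text{and}\quad4z\varepsilon,\tag{4}$$

whatever the value of $K_t$. Averaging over the moves shows that $V_t\sum_{i\ \mathrm{free}}F_{t,v}(\xi^i_t)$ is a martingale. Since $F_{v,v}=1$, this proves (3). □

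*Proof of the Theorem.* Take $z=1/\mu\le1/2$, $s=0$ and $\theta=4\ell A_\ell/n$. We may assume $\theta\le1/2$, since otherwise the bound exceeds $1$. Let $|\omega|=\ell$. By (1), the number $F^*=\max_uF_\omega(u,\ell)$ satisfies $F^*\le A_\ell+\theta F^*$, so $F^*\le2A_\ell$. A second use of (1) gives

$$F_\omega(0,\ell)\le c_\ell\mu^{-\ell}+2\theta A_\ell\le c_\ell\mu^{-\ell}(1+2\theta A_\ell).$$

Now sum (2) over $\omega$, with $f=1$ and $n_0(\omega)=n$. Jensen's inequality and (3) yield

$$\mathbb P(L_n\ge\ell)\ge\sum_{|\omega|=\ell}\frac{\mu^{-\ell}}{F_\omega(0,\ell)}\ge\frac1{1+2\theta A_\ell}\ge1-2\theta A_\ell.\qquad\square$$

## 4. TRAPPING

We now come to the upper bound.

**Theorem 2.** *There is a universal constant $C$ such that, for all $n\ge2$,*

$$\mathbb E[L_n]\le\exp\big(C\log^2(nA_n)\big).$$

The *$z$-weight* of a set $\mathcal A$ of walks is $w_z(\mathcal A)=\sum_{\eta\in\mathcal A}z^{|\eta|}$. The function $\chi(z)=w_z(\mathcal S)$ increases continuously from $1$ to $\infty$ on $(0,1/\mu)$. In this section, $N\ge\max(n,N_0)$ is a real parameter, where $N_0$ is a sufficiently large universal constant. We define $\bar z$ by

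$$\chi(\bar z)=N,$$

so that $0.3\le\bar z\le1/2$.

For a given $z\le\bar z$, let $g(\gamma)$ be the $z$-weight of all the continuations of $\gamma$, including the empty one, with $g=0$ outside $\mathcal S$. For $\gamma\in\mathcal S$ we have

$$1\le g(\gamma)\le N,\qquad z\sum_{|e|=1}g(\gamma e)\le g(\gamma).\tag{5}$$

We say that $\gamma$ *takes over* at time $t\le L_n$ if every particle of $\xi_t$ begins with $\gamma$. For a nonempty continuation $\eta$ of $\gamma$, put

$$\Gamma(\gamma,\eta)=\max\{F_{\gamma\eta}(u,v):|\gamma|<u\le v\le|\gamma\eta|\}\ge1.$$

The next lemma is the alternative announced in the introduction.

**Lemma 3.** *Let $0<z\le\bar z$. Start from any population containing a walk $\gamma$ of length $s\ge1$. Let $\mathcal A$ be a set of continuations of $\gamma$ with lengths between $1$ and $T$, and put $q=w_z(\mathcal A)/(TN^{15})$.*

*(i) If $\Gamma(\gamma,\eta)\le2N^4$ for all $\eta\in\mathcal A$, then with probability at least $q$ some particle becomes equal to $\gamma\eta$ for some $\eta\in\mathcal A$.*

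*(ii) If $\Gamma(\gamma,\eta)\ge N^4$ for all $\eta\in\mathcal A$, then with probability at least $q$ the walk $\gamma$ takes over within $T$ steps.*

*Proof.* (i) Let $\omega=\gamma\eta$. By (1) and (3), $\mathbb Q_\omega[V_{|\omega|}]\le6N^5$. By (2) and Jensen's inequality, $\mathbb E[n_{|\omega|}(\omega)]\ge z^{|\eta|}/(6N^5)$. The sum of the variables $n_{|\omega|}(\omega)$ over $\eta\in\mathcal A$ is at most $nT$, so it is positive with probability at least $q$.

(ii) Fix $\omega=\gamma\eta$. Choose $s<u\le v$ such that $F:=F_\omega(u,v)\ge N^4$, with $v$ minimal. One more step multiplies $F_\omega$ by at most $4z\le2$, so $F_\omega(u',v')\le2N^4$ for all $s<u'\le v'\le v$. By (1),

$$F_{t,v'}\le6N^5\qquad\text{for }s\le t\le v'\le v.\tag{6}$$

We work under $\mathbb Q_\omega$. By (3) and (6), $V_{u-1}\le12N^5$ with probability at least $1/2$. At step $u$, a given free particle steps back and joins the spine with conditional probability at least $1/(4n)$. Condition on a history up to time $u$ in which both events occur. Then $V_u\le24N^5$.

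Color this particle red, and the other free particles black. From then on, a dead particle that joins a free survivor takes its color. A dead particle that joins the spine stays red if it was red, and becomes white otherwise. Every particle that is not black begins with $\gamma$. For $u\le t\le v$, set $U_t=V_t/V_u$ and

$$Y_t=U_t\sum_{i\ \mathrm{red}}F_{t,v}(\xi^i_t),\qquad O_t=U_t\sum_{i\ \mathrm{black}}g(\xi_t^i).$$

We claim that $Y$ is a martingale and $YO$ a supermartingale. Condition on the past and on the moves of step $t$. By (4), the conditional mean of $Y_t$ involves only the moves of the red particles, and its average over these moves is $Y_{t-1}$. The conditional mean of $O_t$ involves only the moves of the black particles, and by (5) its average is at most $O_{t-1}$. These two conditional means are independent given the past.

Given the moves, $Y_t$ and $O_t$ are affine functions, with nonnegative coefficients, of the indicators that a given dead particle joins a given family. The first involves only the red families and that of the spine, and the second only the black families. Their conditional covariance is nonpositive by Lemma 1(ii). The claim follows.

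Let $\sigma$ be the first time $t\ge u$ at which no particle is black, or $U_t\ge4N^2$, or $t=v$. Then $U_\sigma\le8N^2$, and $Y_\sigma\le48N^8$ by (6). Suppose that a black particle is present at time $\sigma$. Either $U_\sigma\ge4N^2$, and then $O_\sigma\ge4N^2$, or $\sigma=v$ and $Y_\sigma\le4N^3\le F/4$. Since $Y_u=F$ and $O_u\le N^2$, optional stopping gives

$$F\le48N^8\,\mathbb Q_\omega(\text{no black particle at }\sigma)+\frac{FN^2}{4N^2}+\frac F4.$$

This conditional probability is therefore at least $1/(96N^4)$. Moreover $V_\sigma\le192N^7$.

Let $f$ be the indicator that all the particles begin with $\gamma$. Removing the conditioning, we have shown that

$$\sum_{t=s+1}^{|\omega|}\mathbb Q_\omega[f(\xi_t)/V_t]\ge\frac1{8N}\cdot\frac1{96N^4}\cdot\frac1{192N^7}\ge N^{-13}.$$

Multiply by $z^{|\eta|}$, apply (2), and sum over $\eta\in\mathcal A$:

$$N^{-13}w_z(\mathcal A)\le\sum_{t=s+1}^{s+T}\mathbb E\Big[f(\xi_t)\sum_{\eta:\,|\gamma\eta|\ge t}z^{|\gamma\eta|-t}\,n_t(\gamma\eta)\Big].$$

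The inner sum is at most $\sum_ig(\xi^i_t)\le N^2$. Hence $\mathbb E[f(\xi_t)]\ge q$ for some $t\le s+T$. □

A walk can also take over by mere fluctuation of the family sizes, provided that it has enough long continuations.

**Lemma 4.** *Let $|\gamma|\ge1$ and $T\ge1$, and assume that the continuations of $\gamma$ of length $T$ have $\bar z$-weight at least $N^{-2}$. From any population containing $\gamma$, this walk takes over within $T$ steps with probability at least*

$$\exp\big(-C(1+n/T)\log^2N\big).$$

*Proof.* Take $z=\bar z$ and $j=\min\big(n,\lceil240\,n\log N/T\rceil\big)$. We show that the probability is at least $N^{-8j}$.

There is a step $e$ such that the continuations of $\gamma e$ of length $T-1$ have weight at least $N^{-2}/2$. With probability at least $(4n)^{-j}$, the particle $\gamma$ takes this step while $j-1$ given particles step back and join its family. If $j=n$, we are done.

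Otherwise $T>240\log N$. Give these $j$ particles the colors $1,\dots,j$, and color the others black. Colors are inherited in the resampling. Restart the clock, so that $0\le t\le T-1$, and let $a_t(\zeta)$ be the weight of the continuations of $\zeta$ of length $T-1-t$. Put

$$V_t^{(i)}=\prod_{u=1}^t4z\,\frac{K_u+i}{n+i},$$

$$Z_t=\prod_{i=0}^{j-1}V_t^{(i)}\prod_{c=1}^j\ \sum_{k\text{ of color }c}a_t(\xi_t^k),\qquad O_t=V_t^{(j)}\sum_{k\ \mathrm{black}}g(\xi_t^k).$$

Expand $Z_t$ and $Z_tO_t$ as sums over tuples of particles of distinct colors. Such particles belong to distinct families, whose founders have moved independently. By Lemma 1(i), the mean product of the family sizes cancels the factors $(K_t+i)/(n+i)$. Thus $Z$ is a martingale and, by (5), $ZO$ is a supermartingale. We have $Z_0\ge(2N^2)^{-j}$ and $O_0\le N^2$.

Let $\sigma$ be the first time at which no particle is black, or $V_t^{(j)}\ge4N^2$, or $t=T-1$. Extinction falls under the first case, with $Z_\sigma=0$. Since $V^{(i)}\le V^{(j)}$ for $i\le j$, we have $Z_\sigma\le(8N^4)^j$. As in Lemma 3, the event that $V^{(j)}_\sigma\ge4N^2$ with a black particle present contributes at most $Z_0/4$ to $\mathbb E[Z_\sigma]$.

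Suppose next that $\sigma=T-1$ and $V^{(j)}_\sigma<4N^2$. As $4z\ge1.2$,

$$W:=\prod_{u=1}^{T-1}\frac{K_u+j}{n+j}\le4N^2(1.2)^{1-T}\le e^{-T/10}.$$

For $i<j$, Bernoulli's inequality gives $\frac{K+i}{n+i}\le\big(\frac{K+j}{n+j}\big)^{(n+j)/(n+i)}$. Hence $V^{(i)}_\sigma\le4N^2W^{(j-i)/(2n)}$, and

$$Z_\sigma\le\big(4N^3W^{j/(4n)}\big)^j\le(4N^{-3})^j\le Z_0/4.$$

Since $\mathbb E[Z_\sigma]=Z_0$, the event that $Z_\sigma>0$ and no particle is black has probability at least $\frac12(16N^6)^{-j}$. On this event $\gamma$ has taken over. Multiplying by $(4n)^{-j}$ ends the proof. □

We turn to the geometry. For integers $m,M\ge1$, consider the diamond and the box

$$D_m=\{(x,y)\in\mathbb Z^2:2|y|\le\min(x,m-x)\},\qquad B_M=\{(x,y)\in\mathbb Z^2:0<x\le M,\ |y|\le M\}.$$

A walk $\gamma\in\mathcal S$ of positive length is *clear of* a set $E$ if the translate of $E$ by the tip of $\gamma$ contains no vertex of $\gamma$ other than the tip. We define two numbers.

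- $\pi(m)$ is the infimum, over all $\gamma$ clear of $D_m$ and all populations containing $\gamma$, of the probability that some particle becomes equal to $\gamma\eta$, where $\eta$ goes from $(0,0)$ to $(m,0)$ inside $D_m$.
- $\phi(M)$ is the infimum, over all $\gamma$ clear of $B_M$ and all populations containing $\gamma$, of the probability that $\gamma$ takes over within $3M^2$ steps.

The function $\phi$ is nondecreasing. A self-avoiding walk in $B_M\cup\{0\}$ has at most $3M^2$ steps, so the time limit will hold automatically below. Note also that $D_m\subset B_m\cup\{0\}$.

**Lemma 5.** *For all integers $m\ge12$ and $J\ge2$,*

$$\mathbb E[L_n]\le C(Jm)^4\,\pi(m)^{-20J}\,\phi\big((J-1)m\big)^{-2}.$$

*Proof.* Suppose that the tip of some particle lies strictly to the right of all its other vertices. Choose coordinates in which this tip is $(-m,0)$. Consider the route

$$(-m,0)\to(0,0)\to(0,-Jm)\to(2Jm,-Jm)\to(2Jm,Jm),$$

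followed by one unit step upwards, and then by

$$(2Jm,Jm+1)\to(0,Jm+1)\to(0,1)\to(Jm,1).$$

Apart from the unit step, it consists of $9J+1$ segments of length $m$. Place a copy of $D_m$ along each segment.

These diamonds lie in $\{x\ge-m\}$, and they are disjoint except for the common endpoints of consecutive segments. Indeed, each diamond stays within $m/4$ of its segment, and two diamonds leaving a point in different directions meet only there. It remains to look at the two places where the two halves of the route come within distance one. Near the origin, the diamonds of the first half satisfy $x+y\le0$ and those of the second half satisfy $x+y\ge1$. Near the unit step, they satisfy $y-x\le-Jm$ and $y-x\ge1-Jm$, respectively.

By the strong Markov property, with probability at least $\pi(m)^{10J}/4$ some particle follows the whole route inside the diamonds. The resulting walk $\gamma'$ is clear of $B_{(J-1)m}$, so it then takes over with probability at least $\phi((J-1)m)$.

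The part of $\gamma'$ between $(0,0)$ and $(0,1)$, closed by one edge, is a lattice cycle all of whose vertices are occupied. It follows the boundary of $[0,2Jm]\times[-Jm,Jm]$ within distance $m/4+1$, so it winds once around the tip $(Jm,1)$. No continuation of $\gamma'$ can cross it, and every continuation therefore has fewer than $9J^2m^2$ steps. Thus the algorithm stops in fewer than $\Theta=30J^2m^2$ steps in all, with probability at least

$$\kappa=\tfrac14\,\pi(m)^{10J}\phi\big((J-1)m\big).$$

For $i\ge1$, let $\tau_i$ be the first time at which a particle reaches distance $i\Theta$ from the true origin. Up to a rotation, this particle satisfies the assumption made at the start of the proof. Since $\tau_{i+1}\ge\tau_i+\Theta$, we get $\mathbb P(\tau_{i+1}<\infty)\le(1-\kappa)^i$. If $\tau_i=\infty$, self-avoidance forces $L_n\le(2i\Theta)^2$. Hence $\mathbb E[L_n]\le C\Theta^2/\kappa^2$. □

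To cross diamonds we need a supply of walks at each scale. Let $\lambda_R(z)$ be the $z$-weight of the self-avoiding walks of diameter at least $R$. Let $\bar R$ be the smallest power of two such that $\lambda_{\bar R}(\bar z)\le N^{-9}$. For each power of two $R<\bar R$, define $z_R\in(0,\bar z)$ by

$$\lambda_R(z_R)=N^{-9}.$$

A *block of scale $R$* is a self-avoiding walk from $(0,0)$ to $(2R,0)$ whose other vertices lie in $\{0<x<2R,\ |y|\le R\}$.

**Lemma 6.** *(i) The self-avoiding walks of length at least $N^2$ have $\bar z$-weight at most $N^{-9}$. In particular, $\bar R\le2N^2$.*

*(ii) For every integer $J\ge1$, $\lambda_{J\bar R}(\bar z)\le N^{-9J}$.*

*(iii) For every power of two $R<\bar R$, the blocks of scale $R$ have lengths at most $4N^4$ and total $z_R$-weight at least $N^{-25}$.*

*Proof.* (i) Since $\chi(\bar z)=N$, some $1\le t_0\le2N$ satisfies $c_{t_0}\bar z^{t_0}\le1/2$. Cutting $\lfloor N/2\rfloor$ pieces of length $t_0$ from each walk bounds the weight by $N2^{-\lfloor N/2\rfloor}$.

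(ii) Cut a walk of diameter at least $J\bar R$ when its diameter first equals $\bar R$. The remainder has diameter at least $(J-1)\bar R$, and we conclude by induction.

(iii) We have $R\le N^2$, and a block has at most $4R^2$ steps. Call a *crossing* a self-avoiding walk from the origin to the line $x=R$ that stays in $\{|y|\le R\}$ and has its intermediate vertices in $\{0<x<R\}$. Let $\beta$ be the $z_R$-weight of the crossings.

In a walk of diameter at least $R$, a minimal subwalk of diameter at least $R$ is a crossing, up to translation and rotation. Hence $N^{-9}\le4N^2\beta$. Given two crossings with the same endpoint, reflect the second in the line $x=R$, reverse it, and append it to the first. This produces blocks injectively. By the Cauchy–Schwarz inequality, their weight is at least $\beta^2/(2R+1)\ge N^{-25}$. □

The following lemma removes $\pi$ from the bound of Lemma 5.

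**Lemma 7.** *For every integer $J\ge1$,*

$$\mathbb E[L_n]\le\exp(CJ\log^2N)\,\phi(J\bar R)^{-2}.$$

*Proof.* Let $0\le r\le\bar r=\log_2\bar R$ and $m_r=12\cdot2^r$. A *spindle* of order $r$ is the concatenation of:

- six steps to the right;
- three blocks of each scale $1,2,\dots,2^{r-1}$, in increasing order;
- three blocks of each of these scales, in decreasing order;
- six steps to the right.

It is a self-avoiding walk from $(0,0)$ to $(m_r,0)$. A block of scale $R$ has its abscissas in $[6R,m_r-6R]$. Consequently, every site within distance $R$ of this block belongs to $D_{m_r}$.

*Localization.* Append a spindle to a walk $\gamma$ clear of $D_{m_r}$. For a block $\eta$ of scale $R$, let $\gamma'$ be the whole walk that precedes it. Consider $\Gamma=\Gamma(\gamma',\eta)$, computed with $z=z_R$. Collisions cut the trajectory of the ghost into self-avoiding *excursions*, each of which starts on the block. Define $\Gamma^\circ$ in the same way as $\Gamma$, keeping only the sequences of steps whose excursions all have diameter less than $R$.

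Such excursions, and the collisions that end them, only involve sites of the diamond. Hence $\Gamma^\circ$ depends on the spindle up to the end of $\eta$, but not on $\gamma$.

In the other terms of $F_{\gamma'\eta}(u,v)$, consider the first excursion of diameter at least $R$. It has at most $4N^4$ possible starting times. The part before it contributes at most $\Gamma^\circ$, the excursion itself at most $N^{-9}$, and the remainder at most $1+4z\varepsilon\Gamma\le3\Gamma$. Therefore

$$\Gamma^\circ\le\Gamma\le\Gamma^\circ+12N^{-5}\,\Gamma^\circ\,\Gamma.$$

Call the block *fertile* if $\Gamma^\circ\ge N^4$, and *sterile* otherwise. Whatever $\gamma$ is, a fertile block has $\Gamma\ge N^4$ and a sterile block has $\Gamma\le2N^4$.

*The alternative at order $r$.* Let $\delta=4^{-12}N^{-348\bar r}\ge\exp(-C\log^2N)$. We claim that

$$\pi(m_r)\ge\delta\quad\text{or}\quad\phi(m_r)\ge\delta.\tag{7}$$

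Draw the $6r$ blocks of a spindle independently, each with probability proportional to its weight at the parameter $z_R$ of its scale. One of the events "all blocks are sterile" and "some block is fertile" has probability at least $1/2$. Call it $G$.

A choice of the first $i$ blocks is *promising* if the conditional probability of $G$ given this choice is at least $2^{-i-1}$. The empty choice is promising. If a promising choice has $i<6r$ blocks, the next block keeps it promising with probability at least $2^{-i-2}\ge1/(128N^{12})$. By Lemma 6(iii), the blocks that do so have weight at least $2N^{-38}$. For any set of blocks of weight at least $N^{-38}$, the number $q$ in Lemma 3 is at least $N^{-58}$.

Suppose that $G$ is the first event. Then promising choices contain only sterile blocks. We apply Lemma 3(i) to each block in turn, using the strong Markov property, and pay $4^{-12}$ for the straight steps. This gives $\pi(m_r)\ge\delta$.

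Suppose that $G$ is the second event. Assume that some particle has followed the six initial steps and then a promising choice of sterile blocks. This choice has fewer than $6r$ blocks, because a promising choice of all the blocks contains a fertile one. Among the next blocks that keep it promising, either the fertile ones or the sterile ones have weight at least $N^{-38}$. In the first case, Lemma 3(ii) makes $\gamma$ take over. In the second, Lemma 3(i) lets us advance by one block and repeat. The first case occurs after at most $6r$ rounds, so $\phi(m_r)\ge\delta$. This proves (7).

*Choice of the order.* If $\pi(m_{\bar r})\ge\delta$, apply Lemma 5 with $m=12\bar R$ and with $J+1$ in place of $J$. Otherwise, let $r$ be the first order such that $\pi(m_r)<\delta$. We have $r\ge1$, since $\pi(12)\ge4^{-12}$. Then $\pi(m_{r-1})\ge\delta$, and $\phi(2m_{r-1})\ge\delta$ by (7). Lemma 5, with $m=m_{r-1}$ and with $3$ in place of $J$, gives $\mathbb E[L_n]\le\exp(C\log^2N)$. □

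The last lemma provides the continuations needed to bound $\phi(\bar R)$. A *half-plane walk* is a self-avoiding walk whose vertices, except the first, satisfy $x>0$. Let $h_T$ be the number of those of length $T$, and let $\mathcal H_T$ be the set of those of length $T$ and diameter less than $\bar R$. The elements of $\mathcal H_T$ are continuations of every walk clear of $B_{\bar R}$.

**Lemma 8.** *At least one of the following holds:*

*(a) $w_{\bar z}(\mathcal H_T)\ge N^{-2}$ for some $T>n$;*

*(b) $w_{\bar z}(\mathcal H_T)\ge\sqrt N/(2n)$ for some $1\le T\le n$.*

*Proof.* Cutting a walk at its last leftmost vertex gives the classical inequality $c_\ell\le\sum_{k=0}^\ell h_{k+1}h_{\ell-k}$ (see [15] or [20, Section 3.1]). Hence $\sum_Th_T\bar z^T\ge\sqrt{\bar zN}\ge0.54\sqrt N$.

Discard the empty walk, the walks of length at least $N^2$, and those of diameter at least $\bar R$. This removes a weight of at most $2$. If (a) fails, the remaining walks of length larger than $n$ have weight at most $1$. Those of length between $1$ and $n$ then have weight at least $\sqrt N/2$, which gives (b). □

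*Proof of the Theorem.* Take $N=\max\big(N_0,(3nA_n)^2\big)$. For $T\le n$ we have

$$w_{\bar z}(\mathcal H_T)\le c_T\mu^{-T}\le A_n<\frac{\sqrt N}{2n},$$

so case (a) of Lemma 8 holds. Lemma 4 gives $\phi(\bar R)\ge\exp(-C\log^2N)$, and Lemma 7 with $J=1$ concludes the proof. □

## 5. EXPLICIT BOUNDS

Theorems 1 and 2 turn any estimate of $A_\ell$ into an estimate of the lifetime. The usual assumption in the analysis of growth algorithms, a weak form of the prediction of [21], is the following.

**Hypothesis ($\mathscr H$).** There are $a\ge0$ and $B\ge1$ such that $c_\ell\le B\ell^a\mu^\ell$ for all $\ell\ge1$.

**Corollary.** *Under ($\mathscr H$), there are $c',C'>0$, depending only on $a$ and $B$, such that for all $n\ge2$,*

$$c'\,n^{1/(1+2a)}\le\mathbb E[L_n]\le n^{C'\log n}.$$

*Proof.* The upper bound is Theorem 2. By Theorem 1, $\mathbb P(L_n\ge\ell)\ge1/2$ whenever $16B^2\ell^{1+2a}\le n$. Since $L_n\ge1$ always, the lower bound follows. □

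Under ($\mathscr H$), Markov's inequality thus shows that at least $\exp(c\sqrt{\log\ell})$ particles are needed, for some $c>0$, to produce even one chain of length $\ell$ with probability $1/2$. An exponential lifetime would have meant that a number of order $\log\ell$ is enough.

**Remark.** A recent preprint of Lu [18] states that $\log(c_\ell\mu^{-\ell})\le\exp(C\sqrt{\log\ell})$ for all $\ell\ge2$. Granting this result, Theorem 2 gives, without ($\mathscr H$),

$$\log\mathbb E[L_n]\le\exp\big(C\sqrt{\log n}\big)=n^{o(1)}.$$

Nothing else in this article depends on [18].

The classical bound $A_n\le e^{C\sqrt n}$ of Hammersley and Welsh [15] is too weak to be useful in Theorem 2. However, an abundance of short walks itself favors an invasion. This leads to a result that needs neither ($\mathscr H$) nor [18].

**Theorem 3.** *For all $n\ge2$,*

$$\mathbb E[L_n]\le\exp\big(Cn^{1/3}\log^2n\big).$$

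*Moreover, for every $\rho>0$, we have $\mathbb E[L_n]\le\exp(n^\rho)$ for infinitely many $n$.*

A *bridge* is a half-plane walk whose tip has maximal abscissa. Bridges concatenate into bridges. We use the following form of the Hammersley–Welsh estimate, where $b_T$ is the number of bridges of length $T$ (see [15] and [20, Sections 1.2 and 3.1]):

$$e^{-C\sqrt T}h_T\le b_T\le\mu^T.\tag{8}$$

*Proof of the Theorem.* Take $N=\max(N_0,n^8)$. In case (a) of Lemma 8, the proof of Theorem 2 gives $\log\mathbb E[L_n]\le C\log^2n$. We show that, in case (b),

$$\log\mathbb E[L_n]\le C\min\big(n/T,\sqrt T\big)\log^2n.\tag{9}$$

The minimum is at most $n^{1/3}$, so this proves the first assertion. The bound with $n/T$ follows directly from Lemmas 4 and 7.

For the other bound, note that $b_{T+1}\ge b_T$ and $h_T\bar z^T\ge1$. By (8), the concatenations of 21 bridges of length $T+1$ have $\bar z$-weight at least $e^{-C\sqrt T}$. By Lemma 6(ii), there is an integer $J\le C\sqrt T$ such that those of diameter less than $J\bar R$ carry at least half of this weight. Let $\mathcal A$ be the set of the latter.

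Let $\gamma$ be clear of $B_{(J+1)\bar R}$, let $\eta\in\mathcal A$, and take $\omega=\gamma\eta$ and $z=\bar z$. From the end of each of the first twenty bridges, the ghost can follow any walk of $\mathcal H_T$ and then step back. It is then placed exactly at the end of the next bridge. Each such round has weight

$$w_{\bar z}(\mathcal H_T)\,\bar z\,\varepsilon\ge0.15\,\frac{\sqrt N}{n^2}\ge N^{1/5}.$$

Twenty rounds give $\Gamma(\gamma,\eta)\ge N^4$. By Lemma 3(ii), $\phi((J+1)\bar R)\ge e^{-C\sqrt T}N^{-17}$, and Lemma 7 completes the proof of (9).

Now fix $\rho>0$. If $\log A_n\le n^{\rho/3}$ for infinitely many $n$, the second assertion follows from Theorem 2. Otherwise, $\log A_\ell>\ell^{\rho/3}$ for all large $\ell$. Write $\bar z=e^{-\theta}/\mu$, so that $\theta\to0$ as $n\to\infty$. From $\chi(\bar z)=N$ we get $A_{\lfloor1/\theta\rfloor}\le eN$. For large $n$, this gives $1/\theta\le1+(1+\log N)^{3/\rho}$.

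In case (b), (8) gives $1\le h_T\bar z^T\le e^{C\sqrt T-\theta T}$, so $\sqrt T\le C/\theta$ and (9) applies. In both cases of Lemma 8, $\log\mathbb E[L_n]$ is then bounded by a power of $\log n$ for all large $n$. □

## 6. COMPARISON WITH EXISTING RESULTS

### 6.1. Extinction of Particle Systems

It is well known that a splitting algorithm can die out when the scores are discrete. Bréhier et al. [7] show that unbiasedness can be preserved in this situation. Del Moral [11, Chapter 7] bounds the probability of extinction of Feynman–Kac particle systems before a fixed time by a quantity exponentially small in $n$. Such bounds, like the central limit theorem of [9], keep the target fixed while $n$ grows. Bieniek, Burdzy and Pal [5] prove the extinction of certain Fleming–Viot systems, caused there by a strong drift towards the boundary.

Theorem 1 belongs to the family of second moment bounds of [1, 8], and we claim little novelty for it. We know of no earlier upper bound on the lifetime of a population of self-avoiding walks that is subexponential in $n$.

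Several of our tools are borrowed. The measure $\mathbb Q_\omega$ is a size-biased spine construction in the sense of Lyons, Pemantle and Peres [19]. For particle systems it corresponds to conditional sequential Monte Carlo [2], and to its continuous time form in [4]. The ghost is an analogue of the second line of descent in the moment formulas of [3, 8]. Those works seek conditions under which the moment is small. Lemma 3(ii) shows that a large moment is useful too, since it makes an invasion possible from every initial population. This is why we never need to estimate the moment along a spindle.

### 6.2. Growth of Self-Avoiding Walks

For a single walk that chooses among its free neighbors, Hemmer and Hemmer [16] found by simulation a mean lifetime of about 71 steps. Klotz and Sullivan [17] solved this problem exactly on ladders. Bousquet-Mélou [6] studied the variance of sequential importance sampling for such walks, as well as the detection of traps.

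The pruned-enriched Rosenbluth method of Grassberger [13] is close in spirit to the algorithm considered here, but its population size varies. Randall and Sinclair [22] sample self-avoiding walks in polynomial time under a hypothesis of the same nature as ($\mathscr H$). Their Markov chain can erase steps, so it is never trapped for good.

On the combinatorial side, extracting crossings and gluing them by reflection are standard techniques [15, 20]. Duminil-Copin, Kozma and Yadin [12] assemble long walks from pieces confined to boxes. Our spindles taper to unit scale at both ends, which lets them turn corners, close a loop, and hide an arbitrary past from the ghost.

### 6.3. Scope and Open Questions

Our results concern the square lattice and the resampling rule of Section 2. The cancellation (4) uses the Pólya urn. We do not treat the simultaneous replacement of tied particles of [7], or the replacement of a fixed proportion of the particles, which is the choice made in the experiment of [10].

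Even under ($\mathscr H$), a gap remains between a power of $n$ and $n^{C\log n}$. We expect a power, but do not prove it. The main loss is that a spindle passes through about $\log N$ scales and pays a power of $N$ at each of them.

Planarity is essential in Lemma 5. In dimension three or more, a trap must be bounded by a surface rather than by a loop, and the order of $L_n$ is open.

## 7. CONCLUSION

Last particle splitting with $n$ planar self-avoiding walks does not survive for a time exponential in $n$. Its expected lifetime is at most $\exp(Cn^{1/3}\log^2n)$ unconditionally, and at most $n^{C\log n}$ if the correction to $\mu^\ell$ in the number of walks is polynomial. Resampling protects the population from small dead ends, but it also lets a single enclosed walk become the ancestor of all the others.
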